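# A short proof of the decomposition of a two-level Markov decision process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wan and Cao (2006) decomposed a finite two-level Markov decision process (MDP), under the long-run average reward criterion and stationary policies, into smaller MDPs. Besides irreducibility, they assumed that the probability of remaining in an upper-level state is an uncontrollable constant in $(0,1)$, and that the lower-level distributions available after an upper-level change do not depend on the lower-level state before it. We give a short proof of their result. The lower level is treated as a discounted MDP, and the decomposition follows by summing one inequality over time. The proof does not use irreducibility. With $M$ upper-level states it needs only $M+1$ MDPs, even in the case where the original theorem uses up to $M(M-1)+1$.

*Keywords:* Markov decision processes; Two-level systems; Decomposition; Average reward; Discounting

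## 1. Introduction

In a two-level MDP, the state consists of an upper-level *mode* and a lower-level *setting*. Decisions are made at both levels, and all settings of a mode must share one upper-level action. Chang, Fard, Marcus, and Shayman (2003) study such systems when a fixed number of lower-level steps separates the upper-level epochs. A related model is the hierarchic Markov process of Kristensen (1988), in which a main process is composed of subprocesses.

Wan and Cao (2006), cited below as WC, let the time spent in a mode be random. They assume irreducibility, that this time is uncontrollable, and that the setting distributions available on entering a mode do not depend on the previous state. Their main result, Theorem 2.6, is that a problem with $M$ modes is then solved by $M+1$ small MDPs. Their Theorem 2.8 lets the available distributions depend on the previous mode, and uses up to $M(M-1)+1$ MDPs.

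Their proof evaluates policies through phase-type distributions and Little's formula. It turns the lower level into average-reward problems by pasting sojourns together, and handles the upper level by the time aggregation of Cao, Ren, Bhatnagar, Fu, and Marcus (2002). We know of no other proof of these theorems.

The model, and the plan of first maximizing the reward of a sojourn, are due to WC. Our tools are also known. Discounting is equivalent to stopping at a geometric time (Puterman, 1994, Section 5.3). Ross (1968) reduced an average-cost MDP to a discounted one when a fixed state is entered with probability bounded away from zero; see Feinberg and Huang (2019) for extensions. Adding a telescoping term to the reward is the usual verification argument for average rewards (Derman, 1966). It is also known as potential-based reward shaping (Ng, Harada, & Russell, 1999; for average rewards, Dai & Walter, 2019).

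Our contribution is to choose the telescoping term so that the setting drops out of the reward. The right choice is the optimal value of a discounted MDP within each mode. This has three consequences. First, both theorems of WC follow from one inequality on the original process, with no embedded chain, stationary distribution or policy iteration. Second, $M+1$ MDPs suffice under the hypotheses of either theorem. Third, their irreducibility assumptions can be dropped.

## 2. The two-level MDP

There are $M$ modes, and mode $i$ has the settings $1,\dots,N_i$. The state in period $t$ is $(X_t,Y_t)$. A period spent in state $(i,j)$ earns the reward $f_i(j)$. The transition out of $(i,j)$ has two stages.

1. A mode action $a\in A_i$ is chosen, and the next mode is $m$ with probability $r^a_{im}$.
2. Once $m$ is known, a distribution on the settings of $m$ is chosen, and the next setting is drawn from it. The choice is some $s\in S(i,j)$ if $m=i$, and some $\theta\in\Theta(i,j,m)$ if $m\ne i$.

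All these action sets are finite and nonempty, and the choices are made independently of one another. The order of the stages is Assumption 2.2 of WC. As in their equation (10), $\theta$ is chosen separately for each destination $m$. Mode changes that are impossible under every action are ignored throughout. Distributions are row vectors, and functions of the setting are column vectors.

As in WC, policies are stationary. A policy is a pair $(u,\ell)$. The upper-level policy $u$ selects $u(i)\in A_i$, regardless of the setting. The lower-level policy $\ell$ selects $s_{ij}\in S(i,j)$ and $\theta_{ijm}\in\Theta(i,j,m)$. The objective is to maximize

$$
\eta^{u,\ell}(i,j)=\lim_{T\to\infty}\frac1T\sum_{t=1}^{T}E\big[f_{X_t}(Y_t)\,\big|\,(X_1,Y_1)=(i,j)\big].
$$

This limit exists for every finite Markov chain.

**Assumption 2.1.** For each mode $i$ there is a constant $\zeta_i\in(0,1)$ such that $r^a_{ii}=\zeta_i$ for all $a\in A_i$.

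**Assumption 2.2.** The set $\Theta(i,j,m)$ does not depend on $j$. We denote it by $\Theta(i,m)$.

These are Assumptions 2.4 and 2.7 of WC. Their Assumption 2.5 is the special case in which $\Theta(i,m)$ does not depend on $i$ either. We do not impose their Assumptions 2.1 and 2.3, which require irreducibility at the two levels.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, a policy that is optimal from every initial state is obtained by solving $M+1$ MDPs: first $M$ discounted lower-level MDPs, the $i$th having $N_i$ states, and then one average-reward upper-level MDP having $M$ states.*

This contains Theorem 2.6 of WC. It also contains their Theorem 2.8, since one lower-level MDP for mode $m$ serves every change into $m$.

## 3. The decomposition

### 3.1. The lower-level problem

The $i$th lower-level MDP has the states $1,\dots,N_i$, the action sets $S(i,j)$, the reward $f_i$, and the discount factor $\zeta_i$. Solving it means finding the vector $V_i$ that satisfies

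$$
V_i(j)=f_i(j)+\zeta_i\max_{s\in S(i,j)}sV_i,\qquad 1\le j\le N_i, \tag{1}
$$

together with maximizers $s^*_{ij}$. There is exactly one such vector, because the right side of (1) is a $\zeta_i$-contraction in the maximum norm.

For $m\neq i$, let

$$
c(i,m)=\max_{\theta\in\Theta(i,m)}\theta V_m, \tag{2}
$$

and let $\theta^*_{im}$ be a maximizer. This only requires comparing finitely many inner products. Let $\ell^*$ be the lower-level policy with $s_{ij}=s^*_{ij}$ and $\theta_{ijm}=\theta^*_{im}$. It is admissible by Assumption 2.2.

### 3.2. The upper-level problem

The upper-level MDP has the states $1,\dots,M$, the action sets $A_i$, the transition probabilities $r^a_{im}$, and the reward

$$
w(i,a)=\sum_{m\ne i}r^a_{im}\,c(i,m). \tag{3}
$$

Thus the best expected reward of a whole sojourn is paid in advance, at the mode change that starts it. Let $\bar\eta^{\,u}(i)$ be the long-run average reward of this MDP under $u$, starting from $i$.

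Solving this MDP means finding $u^*$ with $\bar\eta^{\,u^*}(i)\ge\bar\eta^{\,u}(i)$ for all $u$ and $i$. Under the irreducibility assumptions of WC, $\bar\eta^{\,u}(i)$ does not depend on $i$, so $u^*$ is simply the best of finitely many policies. In general, every MDP with finitely many states and actions has a deterministic stationary policy that maximizes the average reward from all initial states (Blackwell, 1962).

### 3.3. The two levels combined

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, every policy $(u,\ell)$ and every initial state $(i,j)$ satisfy*

$$
\eta^{u,\ell}(i,j)\le\bar\eta^{\,u}(i),
$$

*with equality if $\ell=\ell^*$.*

**Proof.** Put $Z_t=V_{X_t}(Y_t)$. By Assumption 2.1 and (1)–(3), for every state $(i,j)$,

$$
\begin{aligned}
E\big[Z_{t+1}\,\big|\,(X_t,Y_t)=(i,j)\big]
&=\zeta_i\,s_{ij}V_i+\sum_{m\ne i}r^{u(i)}_{im}\,\theta_{ijm}V_m\\
&\le V_i(j)-f_i(j)+w(i,u(i)),
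\end{aligned}
$$

with equality if $\ell=\ell^*$. Take expectations and sum over $t=1,\dots,T$. The terms in $Z$ telescope, leaving

$$
\sum_{t=1}^T E\,f_{X_t}(Y_t)\;\le\;\sum_{t=1}^T E\,w(X_t,u(X_t))+E\,[Z_1-Z_{T+1}],
$$

again with equality if $\ell=\ell^*$. The last term is bounded in $T$. Whatever $\ell$ is, $\{X_t\}$ is the Markov chain with transition probabilities $r^{u(i)}_{im}$, which is the chain of the upper-level MDP under $u$. Divide by $T$ and let $T\to\infty$. $\square$

**Proof of Theorem 2.3.** The $M$ lower-level MDPs give $\ell^*$ and $w$, and the upper-level MDP gives $u^*$. By Proposition 3.1, for every policy $(u,\ell)$ and every state $(i,j)$,

$$
\eta^{u,\ell}(i,j)\le\bar\eta^{\,u}(i)\le\bar\eta^{\,u^*}(i)=\eta^{u^*,\ell^*}(i,j).\qquad\square
$$

### 3.4. The relation to the embedded chains

This subsection is not needed for the proof. It shows that (1) and (2) also solve the lower-level MDPs used by WC.

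For each mode change from $i$ to $m$, WC form an average-reward MDP on the settings of $m$. Its reward is $f_m$, and its transition rows at $j$ are $\zeta_m s+(1-\zeta_m)\theta$, with $s\in S(m,j)$ and $\theta\in\Theta(i,m)$; see their equation (29). By (1) and (2),

$$
f_m(j)+\max_{s,\theta}\big(\zeta_m s+(1-\zeta_m)\theta\big)V_m=V_m(j)+(1-\zeta_m)\,c(i,m).
$$

This is the optimality equation of that MDP. Its optimal average reward is therefore $(1-\zeta_m)c(i,m)$, attained by $s^*_{mj}$ and $\theta^*_{im}$. The same vector $V_m$ solves the equation for every $i$, which explains why up to $M-1$ of their MDPs can be replaced by one.

### 3.5. A numerical example

The example in Section 5.4 of WC has three modes, each with $\zeta_m=0.99$. Here $c(i,m)$ does not depend on $i$. With their data and action labels, (1) and (2) give the following values, rounded to two decimals.

| Mode $m$ | $V_m$ | Maximizers in (1) | Maximizer in (2) | $c(i,m)$ |
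|---|---|---|---|---|
| 1 | (749.12, 745.89, 747.63) | (I, II, I) | I | 748.33 |
| 2 | (618.63, 621.34, 620.34, 617.83) | (I, II, II, III) | I | 619.53 |
| 3 | (927.93, 920.66) | (IV, I) | II | 926.48 |

The last three columns agree with their Table 1. The upper-level MDP with reward (3) has the optimal policy (III, I, I), as they also found. Its average reward is approximately $8.16$.

## 4. Conclusion

Under Assumptions 2.1 and 2.2, a two-level MDP is solved by $M$ discounted MDPs and one average-reward MDP. Each assumption has one role in the proof. The first makes the lower-level equation (1) independent of the mode action. The second makes the upper-level reward (3) independent of the setting. For an optimal lower-level policy, the expected total rewards of the two-level and upper-level MDPs differ only by a bounded term, which does not affect the long-run average.
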